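# Exact Long-Run Limits of Differentially Private Real-Time Release of Stationary Data

Claude

*Autonomous unpublished manuscript*

Real-time release methods use temporal correlation to slow the accumulation of privacy loss, ideally to the point where the total stays bounded. We determine how accurate such a release can be. The data are a stationary ergodic sequence of query answers with finite variance. One individual may change every answer by Δ, and the mechanism is any causal $(\epsilon,\delta)$-differentially private map of the answers.

For bounded data and bounded total privacy loss, the infimum of the long-run mean squared error is exactly $1-\delta$ times the continuous part of the spectral mass. Only the seasonal component can be released indefinitely, and an arbitrary unknown period cannot be learned. For privacy loss $o(T)$ over $T$ steps and $\delta>0$, the infimum is exactly $1-\delta$ times the expected conditional variance given a new σ-field, the Δ-tail. This holds whenever one observation has finite mutual information with the past, which includes all counts over a fixed population. For data with locally positive conditional densities we also show that, at fixed $(\epsilon,\delta)$, a population of size $o(\sqrt T)$ cannot improve on a forecast from the remote past, apart from the factor $1-\delta$.

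CCS Concepts: • **Security and privacy → Privacy protections**.

Additional Key Words and Phrases: differential privacy, sequential data, stationary processes, lower bounds

## 1 INTRODUCTION

Traffic volumes, patient counts and similar statistics are published as they are generated, often with no planned end. The same individuals may contribute at every step, so user-level differential privacy must protect their entire sequences. If each value receives independent noise of fixed variance, the privacy loss grows linearly in time.

Many methods use temporal correlation to reduce this cost. [Rastogi and Nath 2010] perturbs a few Fourier coefficients, which requires the whole sequence. [Fan and Xiong 2014] and [Le Ny and Pappas 2014] filter in real time under a known model. [Zhang et al. 2021], the starting point of this paper, learns the correlation from earlier releases and mixes a prediction with each true value. That method is proposed for general stationary processes, and with decaying weights its privacy loss is bounded over an infinite horizon. These studies analyze particular mechanisms. They leave open what accuracy is compatible with a loss that does not accumulate linearly, and which kinds of dependence help.

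In this paper we answer both questions for arbitrary real-time mechanisms acting on the sequence of query answers. Let the data be stationary and ergodic with finite variance, and let $\epsilon_T$ be the loss after $T$ steps.

- **Bounded loss.** For bounded data, the optimal error is $(1-\delta)D_{\rm c}$, where $D_{\rm c}$ is the continuous spectral mass (Theorem 6.1). No single mechanism approaches this value for all periods (Theorem 6.2).
- **Sublinear loss.** If $\delta>0$ and $I(Z_1;Z_{\le0})<\infty$, the optimal error with $\epsilon_T=o(T)$ is $(1-\delta)D_\Delta$ (Theorem 6.3). Here $D_\Delta$ is the error of the best function of the past that is unaffected by finitely many changes of size at most $2\Delta$.
- **Growing population.** Fix $(\epsilon,\delta)$ and take sensitivity $1/N$ with $N=o(\sqrt T)$. If conditional densities are locally bounded below, the error is at least $(1-\delta)D_\infty$, where $D_\infty$ is the long-range forecast error. This is sharp under the same information condition (Theorem 6.4).

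For the Gaussian and nondegenerate Binomial AR(1) models of [Zhang et al. 2021], all three quantities equal the variance. Apart from the factor $1-\delta$, no such mechanism with sublinear loss is more accurate than publishing the mean. In general, however, the autocorrelation does not determine the answer. We exhibit a Markov chain that can be released with vanishing error at sublinear loss, while its time reversal cannot be usefully released at such loss.

**Other related works:** Fingerprinting shows that $T$ arbitrary averages require on the order of $\sqrt T$ individuals [Bun et al. 2014; Steinke and Ullman 2016]. Those proofs choose a hard distribution. Lemma 5.3 uses the same tracing idea for a prescribed process, and a duality argument identifies everything that can be traced. [Cohen et al. 2024] proves event-level lower bounds for online counting by timing input changes so that factors $e^\epsilon$ do not compound. Lemma 5.2 builds on that idea, and uses two interleaved inputs so that the terms $\delta$ do not accumulate either.

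Under pure or concentrated privacy, group privacy bounds the information released about bounded data [Bun and Steinke 2016], and bounded descriptive complexity is known to characterize discrete spectrum [Ferenczi 1997]. This route is unavailable for fixed $\delta>0$ and large $\epsilon$ or population, where group privacy is vacuous.

Our upper bounds draw on stable release [Dwork and Lei 2009], on paying only for mispredictions [Roth and Roughgarden 2010], on coding with side information [Wyner and Ziv 1976], and on the filtering of zero-entropy signals [Furstenberg 1967]. Recent work on private time series treats spectral density estimation [Issartel and Roueff 2026] and periodic reconstruction under windowed privacy [Wang et al. 2026], both in local models.

Sections 2 and 3 give the model and the baseline. Section 4 describes two mechanisms, Section 5 develops the privacy tools, and Section 6 states the main theorems. Sections 7 to 9 contain discussion, examples and conclusions. The appendix contains the proofs.

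## 2 PRELIMINARIES

Query answers take values in a set $A$. Either $A=\{0,\dots,N\}$ and $\Delta=1$ (counts), or $A\subseteq\mathbb R$ is a closed interval, possibly unbounded, and $\Delta>0$. We write $z_{1:t}=(z_1,\dots,z_t)$ and $z_{\le t}=(\dots,z_{t-1},z_t)$. Logarithms are natural, and $\|\cdot\|$ is the maximum norm.

### 2.1 Stationary processes

Unless stated otherwise, $(Z_t)_{t\in\mathbb Z}$ is strictly stationary, ergodic and $A$-valued, with $\mathbb EZ_0^2<\infty$. The law of $Z_{\le0}$ is denoted by $\pi$. The spectral measure $\nu$ is defined by $\mathbb EZ_sZ_t=\int e^{i(s-t)\omega}\nu(d\omega)$, so the mean contributes an atom at zero. Some upper bounds need the condition

$$I(Z_1;Z_{\le0})<\infty. \tag{I}$$

It holds for every count process and for every Gaussian process with positive innovation variance.

### 2.2 Differential privacy

Two sequences in $A$ are *neighbors*, written $y\sim z$, if $|y_t-z_t|\le\Delta$ for all $t$. For counts, these are exactly the pairs obtainable by changing one individual's binary sequence.

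**Definition 2.1.** A mechanism $M$ is *real-time* if its output $X_t\in\mathbb R$ is a Borel function of $z_{1:t}$ and an independent random seed. It has *budget* $(\epsilon_T,\delta)$ if for every $T$, all $y\sim z$ and all Borel sets $S$,

$$\Pr(M(z)_{1:T}\in S)\le e^{\epsilon_T}\Pr(M(y)_{1:T}\in S)+\delta .$$

Privacy is required on all inputs. The law of $Z$ enters only through the error,

$$\mathrm{MSE}_T=\frac1T\sum_{t=1}^T\mathbb E(X_t-Z_t)^2,\qquad \mathcal E(M;Z)=\limsup_{T\to\infty}\mathrm{MSE}_T .$$

### 2.3 Three minimum mean squared errors

Let $R_m$ be the set of pairs of pasts $(z_{\le0},z'_{\le0})$ that agree at times $t\le-m$ and differ by at most $2\Delta$ at each of the remaining $m$ times.

**Definition 2.2. (Δ-tail)** A Borel function $g$ of the past is *stable* if there is a Borel set $K$ with $\pi(K)=1$ such that $g(z)=g(z')$ whenever $z,z'\in K$ and $(z,z')\in\bigcup_mR_m$. The *Δ-tail* $\mathcal G_\Delta$ is the σ-field of sets with stable indicators.

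The stable functions are exactly the $\mathcal G_\Delta$-measurable ones. The set $K$ matters, because changes that leave the set of possible paths are ignored. Define

$$D_{\rm c}=\nu\{\omega:\nu(\{\omega\})=0\},\qquad D_\infty=\lim_{m\to\infty}\mathbb E\operatorname{Var}(Z_0\mid Z_{\le-m}),\qquad D_\Delta=\mathbb E\operatorname{Var}(Z_0\mid\mathcal G_\Delta).$$

**Proposition 2.3.**

*(i) $D_\Delta\le D_\infty\le D_{\rm c}\le\operatorname{Var}Z_0$.*

*(ii) If the law of $Z_1$ given $Z_{\le0}$ is almost surely equivalent to counting measure (for counts) or Lebesgue measure (for an interval) on $A$, then $D_\Delta=D_\infty$.*

*(iii) Under (I), $I(Z_{1:n};Z_{\le0})=o(n)$.*

## 3 BASELINE APPROACH

The baseline releases $z_t+n_t$ with independent $n_t\sim\mathcal N(0,\sigma^2)$. At fixed $\delta$ its loss grows like $T\Delta^2/(2\sigma^2)$.

The method of [Zhang et al. 2021] releases $(1-w_t)\hat Z_t+w_tz_t+n_t$, where $\hat Z_t$ is computed from earlier outputs. This is a post-processing of $z_t+n_t/w_t$. Its loss is bounded if $\sum_tw_t^2<\infty$, and sublinear if $\sum_{t\le T}w_t^2=o(T)$. In either case, the data receive vanishing weight at most times. We ask what can be retained under the same budgets by mechanisms that may be nonlinear, adaptive and designed with full knowledge of the law.

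## 4 THE PROPOSED APPROACH

### 4.1 Measure once and extrapolate

---
**Algorithm 1: Seasonal Release**

**Input:** a finite set $\Omega$ of frequencies, closed under negation modulo $2\pi$, and a length $n$.

1. For $t\le n$, release $y_t=z_t+n_t$, with i.i.d. centered noise of variance $\sigma^2$.
2. Set $\hat\alpha_\omega=\frac1n\sum_{t=1}^ny_te^{-i\omega t}$ for $\omega\in\Omega$.
3. For $t>n$, release $\sum_{\omega\in\Omega}\hat\alpha_\omega e^{i\omega t}$.

---

This is Fourier perturbation [Rastogi and Nath 2010] applied to an initial segment. With Laplace noise and $\sigma^2=2n^2\Delta^2/\epsilon^2$, it has constant budget $(\epsilon,0)$. With Gaussian noise and $\sigma^2=2n\Delta^2\log(1.25/\delta)/\epsilon^2$, it has constant budget $(\epsilon,\delta)$ for $\epsilon<1$ [Dwork and Roth 2014].

### 4.2 Release what every neighbor can guess

The second mechanism adds no noise. It publishes a function of the data that can be guessed from any neighboring input. Occasionally it publishes such a guess instead, which gives each neighbor's output enough probability.

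**Definition 4.1.** A *code* of length $L$ with finite output set $F\subset\mathbb R$ consists of a deterministic real-time *release map* $x:A^L\to F^L$, a randomized real-time *guesser* with output law $Q_y$ on $F^L$, and a Borel *cost* $c$ such that

$$Q_y(x(z))\ge e^{-c(z)}\quad\text{whenever }y\sim z .$$

Its *rate* is $\mathbb Ec(Z_{1:L})/L$. Its *distortion* is $\frac1L\sum_t\mathbb E(x_t(Z_{1:L})-Z_t)^2$.

A code is *simple* if it has the following properties:

- $F\subset\mathbb Q$, and the one-step conditional probabilities of $Q$ are positive rationals.
- Both $x$ and $Q$ see each coordinate only through a finite partition of $\mathbb R$ into intervals with rational or infinite endpoints.
- The cost is $c(z)=\max_{y\sim z}\log(1/Q_y(x(z)))$.

**Lemma 4.2.** *Under (I), for every $\eta>0$ there is a simple code with rate at most $\eta$ and distortion at most $D_\Delta+\eta$.*

There are countably many simple codes. List them, inserting copies of the trivial code with $F=\{0\}$, so that code $i$ has $F\subset[-i,i]$ and $c\le i$.

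---
**Algorithm 2: Stable Release**

**Input:** $\delta\in(0,1)$ and rates $r_1,r_2,\ldots\in(0,1]$.

For phase $p=1,2,\dots$, set $n=2^p$ and run $n$ epochs of $n$ steps each. In epoch $j$, using fresh randomness:

1. With probability $\delta4^{-p}$, draw $i\in\{1,\dots,p\}$ and $b\in\{0,\dots,n\}$ uniformly. Apply the guesser of code $i$ independently to the first $b$ blocks, or to as many as fit. Release the guesses, then zeros.
2. Otherwise, draw $i\le p$ with probability proportional to $\exp(-n^{-1/2}\sum_{j'<j}\ell_{j',i})$. Apply its release map block by block. Start a block only if it fits and the finished blocks of this epoch cost at most $r_pn$ in total. Release zeros afterwards.
3. For each $i\le p$, record the average squared error $\ell_{j,i}$ that step 2 would have incurred with code $i$.

---

## 5 PRIVACY ANALYSIS

**Theorem 5.1.** *Let $p(t)$ be the phase containing time $t$. For fixed $\delta$, Algorithm 2 has budget $(\epsilon_T,\delta)$ with $\epsilon_T=\sum_{t\le T}r_{p(t)}+O(\sqrt T\log T)$.*

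The next two lemmas constrain every real-time mechanism. For an input sequence $V$ that is a measurable function of $Z$, let $\mathbb P_V$ be the law of $(Z,M(V))$.

**Lemma 5.2.** *Let $A$ be bounded, let $Z$ be any random sequence in $A$, and let $M$ be real-time with constant budget $(\epsilon,\delta)$. Let $E$ be an event concerning the data and the infinite output. If $\mathbb P_V(E)=0$ for every $V$ that ranges over finitely many sequences, then $\mathbb P_Z(E)\le\delta$.*

Thus a task that cannot be done with finitely many bits about the data succeeds with probability at most $\delta$. The bound depends on neither $\epsilon$ nor the population size.

For the second lemma, take a measure $\lambda$ on $R_m$ whose two marginals have densities $f_+,f_-\le1$ with respect to $\pi$. We call $\psi=f_+-f_-$ a *test of depth $m$*, and write $\psi_t=\psi(Z_{\le t})$.

**Lemma 5.3.** *Suppose that the first $T$ outputs of a real-time mechanism lie in $[-B,B]$ and are $(\epsilon,\delta)$-differentially private. For every test of depth $m$ and every $a>0$,*

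$$\Pr\Big(\frac1T\sum_{t=m}^TX_t\psi_t>a\Big)\le\delta+e^{\epsilon-\kappa}+\frac m\kappa,\qquad\text{where }\kappa=\frac{a^2T}{32\cdot4^mB^2}.$$

With sublinear loss, the output is therefore asymptotically uncorrelated with each test, outside an event of probability $\delta$. The proof of Theorem 6.3 shows that only stable functions are orthogonal to all tests.

## 6 ACCURACY ANALYSIS

**Theorem 6.1. (Bounded loss)** *Let $Z$ be stationary and ergodic, let $A$ be bounded, and let $\delta\in[0,1)$.*

*(i) Every real-time mechanism with a constant budget $(\epsilon,\delta)$ satisfies $\liminf_T\mathrm{MSE}_T\ge(1-\delta)D_{\rm c}$.*

*(ii) The infimum of $\mathcal E(M;Z)$ over all $\epsilon<\infty$ and all such mechanisms equals $(1-\delta)D_{\rm c}$.*

*(iii) For $\epsilon,\delta\in(0,1)$, the error $\mathcal E$ of Algorithm 1 with Gaussian noise tends, as $n\to\infty$, to*

$$\nu(\Omega^c)+\frac{2|\Omega|\Delta^2\log(1.25/\delta)}{\epsilon^2}.$$

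Part (iii) shows that a few known seasonal terms can be followed forever at small $\epsilon$. Part (i) shows that nothing outside the discrete spectrum can be followed at any finite $\epsilon$. This includes i.i.d. counts equal to $0$ or $N$, although no individual can move such a count far.

Algorithm 1 is told the frequencies. This knowledge cannot be dispensed with.

**Theorem 6.2. (Unknown period)** *Let $A$ be bounded, let $f:\mathbb R/\mathbb Z\to A$ be Borel, and set $Z^\theta_t=f(\phi+t\theta)$ with $\phi$ uniform. Each $Z^\theta$ has $D_{\rm c}=0$. Yet every real-time mechanism with constant budget $(\epsilon,\delta)$ satisfies*

$$\int_0^1\mathcal E(M;Z^\theta)\,d\theta\ge(1-\delta)\operatorname{Var}f(\phi).$$

We now allow the loss to grow.

**Theorem 6.3. (Sublinear loss)** *Let $Z$ be stationary and ergodic with finite variance, and let $\delta\in(0,1)$.*

*(i) Every real-time mechanism with budget $(\epsilon_T,\delta)$ and $\epsilon_T=o(T)$ satisfies $\liminf_T\mathrm{MSE}_T\ge(1-\delta)D_\Delta$. This remains true if a different mechanism is used for each $T$.*

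*(ii) Under (I), the infimum of $\mathcal E(M;Z)$ over such mechanisms equals $(1-\delta)D_\Delta$.*

*(iii) For every $r\in(0,1]$, Algorithm 2 with $r_p\equiv r$ has $\epsilon_T=rT+o(T)$ and does not depend on the law of $Z$. It satisfies $\mathcal E\le D_\Delta$ for every such $Z$ obeying (I).*

The mechanisms used for (ii) depend on the law only through the speed at which $r_p$ tends to zero.

Our last theorem keeps $\epsilon$ fixed and lets the sensitivity shrink, as for an average over $N$ individuals. It uses the following condition, which holds for Gaussian processes with positive innovation variance.

**(P)** $A$ is an interval. For each $m$, the law of $Z_{1:m}$ given $Z_{\le0}$ has a Lebesgue density that, almost surely, is bounded away from zero on every compact subset of the interior of $A^m$.

**Theorem 6.4. (Growing population)** *Let $Z$ be stationary and ergodic with finite variance and satisfy (P). Fix $\epsilon>0$ and $\delta\in(0,1)$. For each $T$, let $M_T$ be a real-time $(\epsilon,\delta)$-differentially private mechanism on $T$ steps with $\Delta=1/N_T$, where $N_T\to\infty$.*

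*(i) If $N_T=o(\sqrt T)$, then $\liminf_T\mathrm{MSE}_T\ge(1-\delta)D_\infty$.*

*(ii) If (I) also holds, there are $N_T=o(\sqrt T)$ and $M_T$ with $\mathrm{MSE}_T\to(1-\delta)D_\infty$.*

The baseline has vanishing error when $N_T/\sqrt T\to\infty$. So whenever (P) holds and $D_\infty>0$, correlation cannot lower the order of the population needed for accurate release.

## 7 DISCUSSION

**Access to individual records:** As in [Zhang et al. 2021], our mechanisms see only the query answers. A mechanism that reads the records could publish one random individual's sequence. This is $(0,1/N)$-private and is exact if all individuals agree. For $\delta\ll1/N$, however, the limit in Theorem 6.1 persists.

**Proposition 7.1.** *Suppose that a real-time mechanism reads the binary records of $N$ individuals, whose sum $Z$ is stationary and ergodic. If it has constant budget $(\epsilon,\delta)$ with respect to changing one individual's sequence, then $\liminf_T\mathrm{MSE}_T\ge(1-N\delta)D_{\rm c}$.*

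**Delay:** If $X_t$ estimates $Z_{t-d}$, the proof of Theorem 6.3 applies with that target in place of $Z_t$. The limit becomes $(1-\delta)\mathbb E\operatorname{Var}(Z_{-d}\mid\mathcal G_\Delta)$.

**Limitations:** The results are asymptotic for a fixed process, and they do not exclude useful gains over a given finite horizon. Algorithm 2 serves to show that the lower bound is exact. We claim neither efficiency nor a convergence rate for it, and an unbounded $\epsilon_T$ is a weak guarantee.

## 8 EXAMPLES

Write $v=\operatorname{Var}Z_0$.

| Process | $D_{\rm c}$ | $D_\infty$ | $D_\Delta$ |
|---|---|---|---|
| Periodic, with uniform phase | $0$ | $0$ | $0$ |
| Thue–Morse | $v$ | $0$ | $0$ |
| Halving chain | $v$ | $v$ | $0$ |
| Doubling chain | $v$ | $v$ | $v$ |
| Gaussian AR(1) | $v$ | $v$ | $v$ |
| Binomial AR(1), all transitions positive | $v$ | $v$ | $v$ |

The Thue–Morse process has zero entropy and, after centering, continuous spectral measure. In the two AR(1) models, long-range forecasts converge to the mean and Proposition 2.3(ii) applies.

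For the two chains, fix $k\ge3$, let $N=2^k-1$, and take i.i.d. fair bits $b_t$. Define

$$Z_t^{\rm half}=\sum_{j=0}^{k-1}2^{k-1-j}b_{t-j},\qquad Z_t^{\rm dbl}=\sum_{j=0}^{k-1}2^jb_{t-j}.$$

These Markov chains are time reversals of each other in law. They share a marginal distribution and an autocorrelation, which tends to that of AR(1) with coefficient $1/2$ as $k\to\infty$. Both are finite moving averages, so $D_\infty=v$.

Two possible paths of the halving chain differ by $2^{k-1}>2$ when they first separate. Hence every function is stable and $D_\Delta=0$.

For the doubling chain, fix $b_{\le-k}$. Then $Z_0$ is uniform on $\{0,\dots,N\}$, and $Z_{-j}$ equals $\lfloor Z_0/2^j\rfloor$ plus a constant for $j<k$. Raising $Z_0$ by one changes each of these values by at most one. A stable function therefore depends only on $b_{\le-k}$, and $D_\Delta=v$.

A delay of $k$ steps removes this obstruction. The doubling chain satisfies $2^kb_{t-k}=2Z_{t-1}-Z_t+b_t$. For two possible paths within distance $2$, the right sides differ by at most $7<2^k$. So $b_{\le-k}$ is stable, and hence so is $Z_{-k}$.

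## 9 CONCLUSION

For bounded stationary ergodic data, a finite privacy budget supports indefinite real-time release of the seasonal component only, up to the factor $1-\delta$. Under condition (I), a sublinear budget supports exactly the Δ-tail. It remains open to identify the sublinear limit without (I), and to find the slowest growth of $\epsilon_T$ that attains it for a given process.

## APPENDIX

## A PROOFS

We write $[x]_B$ for $x$ clipped to $[-B,B]$. By the mean ergodic theorem, $\frac1n\sum_{t=1}^nZ_te^{-i\omega t}$ converges in $L^2$ to an amplitude $\alpha_\omega$ with $\mathbb E|\alpha_\omega|^2=\nu(\{\omega\})$. Averages over negative times have the same limit. The spectral representation gives

$$Z_t=\sum_\omega\alpha_\omega e^{i\omega t}+C_t. \tag{1}$$

Here $C_t$ is the time shift of $C_0$, its spectral measure is the continuous part of $\nu$, and $\mathbb EZ_0C_0=\mathbb EC_0^2=D_{\rm c}$.

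All error lower bounds use the elementary inequality

$$(x-z)^2\ge2zu-u^2-2xu. \tag{2}$$

### A.1 Proof of Proposition 2.3

(i) The function $\limsup_m\mathbb E[Z_0\mid Z_{\le-m}]$ is stable, and it has error $D_\infty$ by reverse martingale convergence. The amplitudes in (1) are measurable with respect to every $Z_{\le-m}$, so $D_\infty\le D_{\rm c}$. Finally, $\nu(\{0\})\ge(\mathbb EZ_0)^2$.

(ii) Given $Z_{\le-m}$, the law of the last $m$ values is equivalent to the product measure on $A^m$. A stable function is then almost everywhere constant on each cube of side $2\Delta$, and hence on $A^m$. So it is almost surely a function of $Z_{\le-m}$ for every $m$, which gives $D_\Delta\ge D_\infty$.

(iii) By the chain rule,

$$I(Z_{1:n};Z_{\le0})=\sum_{t=1}^n\big[I(Z_t;Z_{\le t-1})-I(Z_t;Z_{1:t-1})\big].$$

The terms tend to zero, by stationarity and the continuity of mutual information along increasing σ-fields. ∎

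### A.2 Proof of Lemma 4.2

**Step 1: decoding with the past.** Choose a stable function $g$ with values in a finite set $F\subset\mathbb Q$ and $\mathbb E(g-Z_0)^2\le D_\Delta+\eta/3$. Let $K$ witness its stability. For $a\in F$, choose a σ-compact set $K_a\subseteq K\cap\{g=a\}$ of full measure in $\{g=a\}$.

Fix $t$, and write a past as $(w,z)$, where $z\in A^t$ lists its last $t$ values. The sets

$$\{(w,y): y\sim z\text{ for some }z\text{ with }(w,z)\in K_a\},\qquad a\in F,$$

are σ-compact. They are disjoint, because two blocks with a common neighbor are within distance $2\Delta$. Hence there is a Borel $F$-valued decoder $\phi_t$ such that, almost surely,

$$\phi_t(Z_{\le0},y)=g(Z_{\le t})\quad\text{for every }y\sim Z_{1:t}. \tag{3}$$

**Step 2: guessing the past.** Fix $\beta\in(0,1)$. Choose an $F$-valued function $g_k$ of the last $k$ values with $\pi(g_k\ne g)\le\beta$. The release map outputs $g_k(z_{t-k+1:t})$ for $t\ge k$, and a fixed element of $F$ before that.

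The guesser draws $w\sim\pi$. At each time $t$, independently, it outputs $\phi_t(w,y_{1:t})$ with probability $1-\beta$ and a uniform element of $F$ otherwise. Let $Q_y^w$ be its law given $w$, and let $\pi_z$ be the law of $Z_{\le0}$ given $Z_{1:L}=z$. Jensen's inequality gives

$$-\log Q_y(x(z))\le\mathrm{KL}(\pi_z\|\pi)-\int\log Q_y^w(x(z))\,\pi_z(dw).$$

By (3), for almost every $z$ and simultaneously for all $y\sim z$, the right side is at most

$$c(z)=\mathrm{KL}(\pi_z\|\pi)+L\log\frac1{1-\beta}+\log\frac{|F|}\beta\sum_{t=1}^L\Pr\big(x_t(z)\ne g(Z_{\le t})\mid Z_{1:L}=z\big).$$

On the exceptional null set, use the cost $c_{\max}=L\log(|F|/\beta)$, which is always valid. The rate is at most

$$\frac{I(Z_{1:L};Z_{\le0})}L+\log\frac1{1-\beta}+\Big(\beta+\frac kL\Big)\log\frac{|F|}\beta .$$

Take $\beta$ small and then $L$ large. By Proposition 2.3(iii), the rate is at most $\eta/2$ and the distortion is at most $D_\Delta+\eta/2$.

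**Step 3: making the code simple.** Suppose first that $A$ is an interval, and fix $\gamma>0$. Lusin's theorem gives a compact $H\subseteq A^L$ of probability at least $1-\gamma$ on which $x$ and $c$ are finite and continuous.

For each $t$, the projections of the sets $H\cap\{x_t=a\}$ to the first $t$ coordinates are compact and disjoint. So $x$ agrees on $H$ with a real-time map $x'$ that depends only on a fine finite grid. Choose $\theta>0$ such that points of $H$ within distance $\theta$ have the same value of $x$ and costs within $\gamma$.

Let $J\subseteq A$ be a compact interval containing all coordinates of all neighbors of points of $H$. Every $y^*\in J^L$ has a radius $h(y^*)>0$ with the following property:

$$\|y-y^*\|<h(y^*),\ z\in H,\ z\sim y\quad\Longrightarrow\quad\text{some }z'\in H\text{ has }z'\sim y^*\text{ and }\|z'-z\|\le\theta. \tag{4}$$

Indeed, given counterexamples with $y\to y^*$, a limit point of the corresponding $z$ would serve as $z'$.

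We select $y^*$ causally by backward induction. Suppose radii are defined for prefixes of length $t$. For a prefix $u$ of length $t-1$, cover $J$ by finitely many open intervals with centers $a\in J$ and radii $h(u,a)$. Let $h(u)$ be the least of these radii.

On reading $y_t$, choose $y_t^*$ as the center of an interval containing $y_t$ in the cover attached to $y^*_{1:t-1}$. Then $|y_t-y_t^*|<h(y^*_{1:t})\le h(y^*)$. Only finitely many covers can occur. By the Lebesgue number lemma, the choices can be made constant on the cells of one rational grid. On cells that miss $J$, choose any available center.

Set $Q'_y=Q_{y^*}$. For $z\in H$ and $y\sim z$, property (4) gives

$$Q'_y(x'(z))=Q_{y^*}(x(z'))\ge e^{-c(z)-\gamma}.$$

Outside $H$ the cost is at most $c_{\max}$. The increases in rate and distortion therefore vanish as $\gamma\to0$.

For either type of $A$, the guesser now has finitely many one-step probabilities, all positive. Rounding them to rationals changes the cost by arbitrarily little. ∎

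### A.3 Proof of Theorem 5.1

Fix $y\sim z$ and an epoch of phase $p$. On input $z$, step 2 outputs one of $p$ deterministic strings. Each consists of at most $n$ blocks, of total cost at most $r_pn+p$, followed by zeros. On input $y$, step 1 produces any given one of these strings with probability at least

$$q=\frac{\delta4^{-p}}{p(n+1)}\,e^{-r_pn-p}.$$

A set containing none of the strings has probability at most $\delta4^{-p}$ under $z$. Any other set has probability at least $q$ under $y$. So the epoch is $(\log(1/q),\delta4^{-p})$-private, with $\log(1/q)=r_pn+O(p)$.

The losses $\ell_{j,i}$ are functions of the input alone, so the epochs are independent given the input and basic composition applies. The additive terms sum to $\sum_p2^p\delta4^{-p}=\delta$. The first $T$ steps meet $O(\sqrt T)$ epochs, each of length $O(\sqrt T)$ and with $p=O(\log T)$. This gives the stated $\epsilon_T$. ∎

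### A.4 Proof of Lemma 5.2

Under any two probability laws, an event can be simultaneously approximated by one that involves only the data and finitely many outputs. In particular, the privacy inequality extends to the infinite output.

Translate $A$ so that $\min A=0$, and choose $n\ge1$ with $\max A\le n\Delta$. To *lower a sequence after time $s$* is to replace $y_t$ by $(y_t-\Delta)_+$ for all $t>s$. Fix $\gamma>0$, and start from

$$U^0_t=Z_t,\qquad V^0_t=\Delta\lfloor Z_t/\Delta\rfloor,\qquad s_0=0.$$

For $j=1,\dots,n$, proceed as follows.

1. Choose $t_j>s_{j-1}$ and an event $F_j$, determined by $(Z,X_{1:t_j})$, such that $E\triangle F_j$ has probability at most $\gamma$ under both $\mathbb P_{U^{j-1}}$ and $\mathbb P_{V^{j-1}}$. Obtain $U^j$ by lowering $U^{j-1}$ after $t_j$.
2. Choose $s_j>t_j$ and an event $G_j$, determined by $(Z,X_{1:s_j})$, such that $E\triangle G_j$ has probability at most $\gamma$ under both $\mathbb P_{U^j}$ and $\mathbb P_{V^{j-1}}$. Obtain $V^j$ by lowering $V^{j-1}$ after $s_j$.

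Put $U=U^n$ and $V=V^n$. At each time, $U$ has been lowered as often as $V$ or once more. Since $0\le U_t^0-V_t^0<\Delta$, it follows that $U\sim V$. Also, $V$ is grid-valued and vanishes after $s_n$. It thus ranges over finitely many sequences, and $\mathbb P_V(E)=0$.

The inputs $V$ and $V^{j-1}$ agree through time $s_j$. Because $M$ is real-time, $\mathbb P_V(F_j\triangle G_j)\le2\gamma$. The event

$$H=E\cup\bigcup_{j\le n}(F_j\triangle G_j)$$

therefore has $\mathbb P_V(H)\le2n\gamma$. One application of privacy, conditionally on $Z$, gives

$$\mathbb P_U(H)\le2n\gamma e^\epsilon+\delta .$$

Similarly, $U$ agrees with $U^j$ through time $t_{j+1}$, so $\mathbb P_U(G_j\triangle F_{j+1})\le2\gamma$ for $j<n$. Also $\mathbb P_U(G_n\triangle E)\le\gamma$. Following the chain $F_1,G_1,F_2,\dots,G_n,E$ shows that

$$F_1\subseteq H\cup\bigcup_{j<n}(G_j\triangle F_{j+1})\cup(G_n\triangle E).$$

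Finally, $U$ agrees with $Z$ through time $t_1$. Hence

$$\mathbb P_Z(E)\le\gamma+\mathbb P_U(F_1)\le\delta+2n\gamma(1+e^\epsilon).$$

Let $\gamma\to0$. ∎

### A.5 Proof of Lemma 5.3

**One perturbation.** Given a past $z$, draw a mark $\xi$ and a partner $z'$ as follows.

- With probability $f_+(z)/2$, set $\xi=1$ and draw $z'$ from $\lambda$ conditioned on its first coordinate being $z$.
- With probability $f_-(z)/2$, set $\xi=-1$ and draw $z'$ from $\lambda$ conditioned on its second coordinate being $z$.
- Otherwise, set $\xi=0$ and $z'=z$.

Let $y=(z+z')/2$, rounded down for counts. Then $y\sim z$, and they differ only in the last $m$ places. When $z$ has law $\pi$, the law of $y$ restricted to either $\{\xi=1\}$ or $\{\xi=-1\}$ is half the image of $\lambda$ under the midpoint map. Consequently,

$$\mathbb E[\xi\mid z]=\psi(z)/2,\qquad\mathbb E[\xi\mid y]=0. \tag{5}$$

**A neighboring sequence.** Toss an independent fair coin at each time. Call $t\in\{m,\dots,T\}$ *active* if the coins at times $t-m+1,\dots,t$ read $0,\dots,0,1$. Active times are at least $m$ apart.

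At each active $t$, apply the perturbation to $Z_{\le t}$ with fresh randomness. Record the mark $\xi_t$, and copy the last $m$ values of $y$ into $Y_{t-m+1:t}$. Elsewhere set $Y_s=Z_s$. Then $Y\sim Z$. Define

$$S(x)=\sum_{t\text{ active}}\xi_tx_t,\qquad u=2^{-m}aT/4 .$$

**Input $Y$.** Condition on the coins and the mechanism's seed. For active $t$, earlier marks and blocks depend only on $Z_{\le t-m}$ and independent randomness. By (5), $\xi_t$ has mean zero given these variables, $Z_{\le t-m}$ and $Y_{t-m+1:t}$.

This conditioning determines $M(Y)_{1:t}$, because $M$ is real-time. Hence $S(M(Y))$ is a sum of martingale differences bounded by $B$. Azuma's inequality gives

$$\Pr(S(M(Y))>u)\le e^{-u^2/(2TB^2)}=e^{-\kappa}.$$

**Input $Z$.** Apply privacy conditionally on $Z$, $Y$, the coins and the marks. For $X=M(Z)$, this gives $\Pr(S(X)>u)\le e^{\epsilon-\kappa}+\delta$.

Given $(Z,X)$, the statistic $S(X)$ has mean $2^{-m-1}\sum_{t=m}^TX_t\psi_t$, by (5). Its summands at distance $m$ or more are independent, so its variance is at most $2mTB^2$. On the event in the lemma, the mean exceeds $2u$. Chebyshev's inequality then bounds the conditional probability of $S(X)\le u$ by $2mTB^2/u^2=m/\kappa$. Adding the two bounds proves the lemma. ∎

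### A.6 Proofs of Theorems 6.1 and 6.2

**A common lower bound.** Let $Z$ be any random sequence in a bounded set $A$. Suppose that functions $C_t$ of $Z$ and a constant $v$ satisfy

$$\frac1{T^2}\sum_{s,t\le T}|\mathbb EC_sC_t|\to0,\qquad\frac1T\sum_{t\le T}(2Z_tC_t-C_t^2)\to v\ \text{ in }L^1. \tag{6}$$

We claim that $\liminf_T\mathrm{MSE}_T\ge(1-\delta)v$ under any constant budget $(\epsilon,\delta)$.

Clip the outputs to the convex hull of $A$, which does not increase the error. Let $e_T=\frac1T\sum_{t\le T}(X_t-Z_t)^2$, and choose $T_k$ along which the lower limit of $\mathbb Ee_T$ is attained. By weak compactness and Mazur's lemma, there are finite convex combinations $\bar e_k$ of $\{e_{T_l}:l\ge k\}$ that converge $\mathbb P_Z$-almost surely. Set $E=\{\limsup_k\bar e_k<v\}$.

Suppose that $V$ ranges over finitely many sequences. For each fixed one, the mechanism's output $X'$ is bounded and independent of $Z$. The first part of (6) gives $\frac1T\sum_tX'_tC_t\to0$ in $L^2$. Summing over the finitely many sequences gives the same for $M(V)$.

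By (2) and (6), $(v-e_T)_+\to0$ in $L^1(\mathbb P_V)$. By convexity, so does $(v-\bar e_k)_+$. Fatou's lemma gives $\mathbb P_V(E)=0$.

By Lemma 5.2, $\lim_k\bar e_k\ge v$ with $\mathbb P_Z$-probability at least $1-\delta$. Bounded convergence proves the claim.

**Theorem 6.1(i).** Take $C_t$ from (1). Wiener's lemma and Cauchy–Schwarz give the first part of (6). The ergodic theorem gives the second, with $v=D_{\rm c}$.

**Theorem 6.1(ii) and (iii).** Expand the square in the error of Algorithm 1 and let $T\to\infty$. The limit is

$$\mathbb EZ_0^2+\sum_{\omega\in\Omega}\Big(\mathbb E|\hat\alpha_\omega|^2-2\operatorname{Re}\mathbb E\hat\alpha_\omega\bar\alpha_\omega\Big)=\nu(\Omega^c)+\sum_{\omega\in\Omega}\mathbb E|\hat\alpha_\omega-\alpha_\omega|^2 .$$

Each term of the last sum is $\sigma^2/n+o(1)$ as $n\to\infty$, and the $o(1)$ does not depend on the noise. This proves (iii).

With Laplace noise, choose successively $\Omega$, $n$ and $\epsilon$ large. The error approaches $D_{\rm c}$ under pure privacy. Now publish the raw sequence with probability $\delta$, and run this mechanism otherwise. The mixture has budget $(\epsilon,\delta)$, and its error is smaller by the factor $1-\delta$. This proves (ii).

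**Theorem 6.2.** The Fourier series of $f$ shows that each $Z^\theta$ has a purely atomic spectral measure. If $\theta$ is drawn uniformly and independently of $\phi$, the variables $f(\phi+t\theta)$ are pairwise independent. So (6) holds with $C_t=Z_t-\mathbb EZ_t$ and $v=\operatorname{Var}f(\phi)$. The claim bounds the error averaged over $\theta$. After clipping, the reverse Fatou lemma moves the upper limit in $T$ inside the integral. ∎

### A.7 Proof of Theorem 6.3

**(i)** Clipping the outputs to $[-B,B]$ raises $\sqrt{\mathrm{MSE}_T}$ by at most $\|Z_0-[Z_0]_B\|_{L^2}$, which tends to zero as $B\to\infty$. We may therefore assume that the outputs are bounded.

Let $\Psi$ be the set of nonnegative multiples of tests of all depths. It is a linear space: swapping the coordinates of $\lambda$ negates a test, and convex combinations of tests are tests.

Fix $\chi\in\Psi$ and $a>0$, and write $\chi_t=\chi(Z_{\le t})$. Since $\epsilon_T=o(T)$, Lemma 5.3 gives

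$$\Pr\Big(\frac1T\sum_{t=m}^TX_t\chi_t\le a\Big)\ge1-\delta-o(1). \tag{7}$$

Apply (2) with $u=\chi_t$, use the ergodic theorem, and let $a\to0$. As the error is nonnegative outside the event in (7),

$$\liminf_T\mathrm{MSE}_T\ge(1-\delta)\big(2\mathbb EZ_0\chi-\mathbb E\chi^2\big). \tag{8}$$

By continuity, (8) holds for every $\chi$ in the $L^2$ closure of $\Psi$.

To identify enough of this closure, we use a theorem of [Kellerer 1984]; see also [Beiglböck et al. 2009]. *Let $\pi$ be a probability measure on a Polish space $W$. If a Borel set $\Gamma\subseteq W^2$ is null under every coupling of $\pi$ with itself, then $\Gamma\subseteq(W_0\times W)\cup(W\times W_0)$ for some $\pi$-null set $W_0$.*

Let $g\in L^2(\pi)$ be Borel and orthogonal to $\Psi$. Set $\Gamma=\{(z,z')\in R_m:g(z)>g(z')\}$. Restricting any coupling to $\Gamma$ gives a measure $\lambda$, and hence a test $\psi$, with

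$$0=\mathbb E[g\psi]=\int_\Gamma\big(g(z)-g(z')\big)\,d\lambda .$$

The integrand is positive, so $\lambda=0$. Apply Kellerer's theorem and discard the resulting null sets for all $m$. Since $R_m$ is symmetric, this shows that $g$ is stable.

Thus $\Psi^\perp\subseteq L^2(\mathcal G_\Delta)$, and the closure of $\Psi$ contains $\chi=Z_0-\mathbb E[Z_0\mid\mathcal G_\Delta]$. For this $\chi$, the right side of (8) is $(1-\delta)D_\Delta$. The argument used no relation between different horizons.

**(iii)** Fix $r$ and $\eta>0$. By Lemma 4.2, some listed code $i$, of length $L$, has rate at most $\eta r$ and distortion at most $D_\Delta+\eta$. By Markov's inequality, it exceeds an epoch's allowance with probability at most $\eta$. Hence, in every phase $p\ge i$,

$$\mathbb E\ell_{j,i}\le D_\Delta+\eta+\sup_{\Pr(H)\le\eta}\mathbb E[Z_0^2\mathbf 1_H]+\frac Ln\,\mathbb EZ_0^2 .$$

The supremum tends to zero with $\eta$.

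Let $\rho_j=\max_{i'}\ell_{j,i'}-\min_{i'}\ell_{j,i'}$. Outputs lie in $[-p,p]$, so $\rho_j$ is at most the epoch average of $p^2+4p|Z_t|$. Therefore $\mathbb E\rho_j^2=O(p^4)$.

The exponential weights inequality [Cesa-Bianchi and Lugosi 2006, Chapter 2] states that, over any first $J$ epochs, the weighted loss exceeds the loss of code $i$ by at most

$$\sqrt n\log p+\frac1{8\sqrt n}\sum_{j\le J}\rho_j^2 .$$

For $J\le n$, this has expectation $O(p^4\sqrt n)=o(n)$. Step 1 adds $O(n4^{-p}p^2)$ in expectation.

Since $\eta$ was arbitrary, there are numbers $\eta_p(r)\to0$ such that, for every $J\le n$, the expected total squared error in the first $J$ epochs of phase $p$ is at most

$$JnD_\Delta+4^p\eta_p(r). \tag{9}$$

A time $T$ in phase $p$ satisfies $T\ge4^{p-1}$. Summing (9) over phases gives $\mathcal E\le D_\Delta$. Theorem 5.1 gives the budget.

**(ii)** Phases do not affect one another. We can therefore choose $r_p\to0$ so slowly that $\eta_p(r_p)\to0$. Then (9) still gives $\mathcal E\le D_\Delta$, and Theorem 5.1 gives $\epsilon_T=o(T)$.

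Run this mechanism with parameter $\delta'\in(0,\delta)$, but publish the raw sequence instead with probability $\delta-\delta'$. The mixture has budget $(o(T),\delta)$ and error at most $(1-\delta+\delta')D_\Delta$. Let $\delta'\to0$ and combine with (i). ∎

### A.8 Proof of Theorem 6.4

**(i)** As before, assume that the outputs are bounded. Fix $m$, write a past as $(w,z)$ with $z\in A^m$, and let $f(z\mid w)$ be the density in (P). Consider the functions

$$\chi(w,z)=\mathbf 1_H(w)\,\frac{\partial_i\varphi(z)}{f(z\mid w)} . \tag{10}$$

Here $\varphi\ge0$ is smooth and supported in the interior of a compact cube $J\subset\operatorname{int}A^m$. The set $H$ is any measurable set of $w$ on which $f(\cdot\mid w)$ has a common positive lower bound almost everywhere on $J$.

Let $\mathbf e_i$ be the $i$th unit vector. Push the measure $\mathbf 1_H(w)\varphi(y)\,\pi(dw)\,dy$ forward to the pair

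$$\big((w,\,y-\Delta\mathbf e_i),\ (w,\,y+\Delta\mathbf e_i)\big).$$

For small $\Delta$, this is a measure on $R_m$. Its marginal densities are $\mathbf 1_H\,\varphi(z\pm\Delta\mathbf e_i)/f$, which are bounded uniformly in $\Delta$. Their difference divided by $2\Delta$ converges to $\chi$ in $L^\infty(\pi)$.

It follows that for each $\chi$ in the linear span of (10), there are a constant $K>0$ and tests $\psi^\Delta$ of depth $m$ with $K\psi^\Delta/\Delta\to\chi$ in $L^\infty(\pi)$. Apply Lemma 5.3 with threshold $a\Delta/(2K)$. Then $\kappa$ is a positive constant times $T/N_T^2$, which tends to infinity. Thus (7) and (8) hold for $\chi$.

Suppose that $g\in L^2(\pi)$ is orthogonal to all the functions (10). By (P), $g(w,\cdot)$ is locally integrable for almost every $w$. Vary $H$, and let $\varphi$ run through a countable $C^1$-dense family. This shows that $g(w,\cdot)$ has zero distributional gradient, and hence is almost everywhere constant.

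The closed span of (10) therefore contains $Z_0-\mathbb E[Z_0\mid Z_{\le-m}]$. Insert this function in (8) and let $m\to\infty$.

**(ii)** Fix $\sigma$, let $Y_t=Z_t+n_t$ be the Gaussian baseline, and release $\mathbb E[Z_t\mid Y_{1:t-1}]$. By data processing and Proposition 2.3(iii),

$$\sum_{t\le T}I(Y_t;Z_{\le0}\mid Y_{1:t-1})\le I(Z_{1:T};Z_{\le0})=o(T).$$

Pinsker's inequality gives

$$\mathbb E\Big(\mathbb E\big[[Y_t]_B\mid Y_{1:t-1},Z_{\le0}\big]-\mathbb E\big[[Y_t]_B\mid Y_{1:t-1}\big]\Big)^2\le2B^2\,I(Y_t;Z_{\le0}\mid Y_{1:t-1}).$$

Average over $t$, then let $T\to\infty$ and $B\to\infty$. Since $n_t$ is independent and centered, the release approaches $\mathbb E[Z_t\mid Y_{1:t-1},Z_{\le0}]$ in time-averaged mean square. That estimator has error at most $\mathbb E\operatorname{Var}(Z_t\mid Z_{\le0})\le D_\infty$. So the long-run error is at most $D_\infty$ for every fixed $\sigma$.

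For each integer $k\ge1$, choose $\sigma$, independently of $T$, so that the baseline is $(\epsilon,\delta/k)$-private whenever $N_T\ge\sqrt T/k$. This is possible because its Euclidean sensitivity is then at most $k$. Mix it with raw release, used with probability $\delta-\delta/k$.

Finally, let $k=k_T\to\infty$ sufficiently slowly and set $N_T=\lceil\sqrt T/k_T\rceil$. The upper limit of the error is at most $(1-\delta)D_\infty$, and (i) gives convergence. ∎

### A.9 Proof of Proposition 7.1

Define the event $E$ as in Section A.6, and fix $\gamma>0$. For $j=1,\dots,N$, approximate $E$ within $\gamma$, under the current input, by an event $F$ determined by the data and the first $t_j$ outputs. Then set individual $j$'s records to zero after time $t_j$.

This leaves the probability of $F$ unchanged. By privacy, the new probability of $F\setminus E$ is at most $e^\epsilon\gamma+\delta$. So each step lowers the probability of $E$ by at most $\delta+(1+e^\epsilon)\gamma$.

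The final input ranges over finitely many datasets, and as in Section A.6 it gives $E$ probability zero. Letting $\gamma\to0$ shows that $E$ has probability at most $N\delta$ under the true input. Bounded convergence completes the proof as before. ∎
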